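# DOUBLE MIXTURE AND THE SIZE OF UNIVERSAL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Vert's double mixture estimator predicts almost as well, in Kullback–Leibler risk, as the best of a family of finite context models. In its risk bound, the choice among $e^L$ models costs $L/(\beta N)$, where $N$ is the sample size and $\beta$ an inverse temperature. We determine how far this term can be reduced by estimators that mix only $k$ models, or that are stored in $kL$ nats in any form.

Fix the alphabet and a bound on the dimensions, and let $L/\log N\to\infty$, $k\to\infty$ and $kL\le N$. Under either constraint, the minimax excess risk of the worst family is asymptotic to $L/(\beta N)$ with $\beta=\log k/\log(N/L)$. The upper bound holds for all exchangeable samples, and the lower bound already for noise-free i.i.d. samples. The storage is needed because the covariate law is unknown. If that law is known, the sample is i.i.d. and one model is correct, then $(1+o(1))L$ nats give risk at most $(2+o(1))L/N$.

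*AMS subject classifications.* Primary 62C20; secondary 62B10, 62G07, 94A17.

*Key words and phrases.* Double mixture, Gibbs estimator, Kullback risk, description length, minimax lower bound, context trees.

## 1. Introduction

Suppose that a letter $Y$ is to be predicted from a covariate $X$, given $N-1$ examples and a family of models, none of which need be correct. A universal estimator is one whose logarithmic loss exceeds that of the best model by a small remainder. For finite context models over $\alpha$ letters, Vert [14] built such an estimator by mixing over models and parameters together. Up to a boundary correction, its remainder for a model $m$ of dimension $D_m$ and prior weight $\pi(m)$ is

$$\frac1{\beta N}\left(D_m\frac{\alpha-1}2+\log\frac1{\pi(m)}\right),\qquad \beta\sim\frac{\sqrt{2\log\log N}}{8\log N}.\tag{1.1}$$

If the estimator is unrestricted, the factor $1/\beta$ can be replaced by a constant. It suffices to apply the progressive mixture of Barron [3], Catoni [7] and Yang [18] to models fitted on part of the sample. Such a mixture involves the whole family, which is usually enormous. Two shortcuts are proposed in [14], without risk bounds: keeping one model (Section 5.2), and approximating the mixture by Monte Carlo simulation (Section 7). Both aim at a predictor with a short description. We ask what the best risk of such a predictor is.

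For bounded quadratic loss, brevity costs only a constant factor, since Audibert's star estimator [1] attains the rate $L/N$ with two of $e^L$ candidates. Vijaykumar [16] extended it to a truncated logarithmic loss, with an additional factor equal to the range of the loss, here of order $\log N$. Li and Barron [12] approximate a mixture by $k$ components with error of order $1/k$, the constant depending on density ratios. The recent results of Compton et al. [8] need no bound on these ratios, but they do not restrict the size of the estimator.

The closest lower bounds concern memorization. Brown et al. [4] give classification problems in which an accurate learner must retain much of its sample. The small classifiers that they use for comparison still need more bits than there are observations. Guo and Li [10], extending the Bloom filter bound of Carter et al. [6], determine the logarithmic loss of a short description of a random set that has been fully observed. In our problem the true rule has a description of length $L\ll N$, and the estimator is given much more room than that.

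We show that this room does not suffice, and we find the exact loss. For a fixed alphabet, bounded dimensions and $\log N\ll L\ll N$, the best worst-case remainder of an estimator of size $L(N/L)^\beta$ is $(1+o(1))L/(\beta N)$, for each $\beta\in(0,1]$. This is the model term of (1.1), with the same constant. The inverse temperature thus measures a resource, and the rate $L/N$ requires a predictor polynomially longer than the rule it estimates.

Section 2 sets up the framework. Section 3 states the main results, and Section 4 compares them with the case of a known covariate law. Section 5 treats context trees. The proofs are postponed to Section 6.

## 2. Notations and framework

Let $\mathcal X$ be a measurable space and $\mathcal Y$ an alphabet of $\alpha\ge2$ letters, two of which are called 0 and 1. The pairs $Z_i=(X_i,Y_i)$, $1\le i\le N$, have an exchangeable joint law. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $h$ is the binary entropy function. We use the standard properties of the mutual information $I$ (see [9]).

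### 2.1. Models and risk

As in [14], a model $m$ is a measurable map $s_m$ from $\mathcal X$ to a set of $D_m$ contexts. A parameter $\theta$ gives each context $s$ a probability vector $\theta_s$ on $\mathcal Y$, and $p_{m,\theta}(y|x)=\theta^y_{s_m(x)}$.

An estimator is a conditional density $\hat p$ computed from $Z_1^{N-1}$ and from a random seed $\xi$ independent of the data. Put

$$\ell(\hat p)=\mathbf E\log\frac1{\hat p(Y_N|X_N)},\qquad \ell(m)=\inf_\theta\mathbf E\log\frac1{p_{m,\theta}(Y_N|X_N)}.$$

The *excess risk* over a family $\mathcal M$ is $\ell(\hat p)-\inf_{m\in\mathcal M}\ell(m)$. It equals the difference of the Kullback risks compared in [14, Theorem 1].

### 2.2. Size of an estimator

**Definition 1.** *An estimator has size at most $B$ if $\hat p(y|x)=g(y|x;W,\xi)$, where the message $W$ is a measurable function of $(Z_1^{N-1},\xi)$ with at most $e^B$ values, and the decoder $g$ is any fixed measurable function.*

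*It is a $k$-mixture if $\hat p=\sum_{i=1}^k\lambda_ip_{m_i,\theta_i}$, where the convex weights, the models $m_i\in\mathcal M$ and the parameters are measurable functions of $(Z_1^{N-1},\xi)$.*

In both cases the description is fixed before $X_N$ is seen. The decoder has free access to the seed and to the family, and its computing time is unlimited.

To store a probability vector $\theta$ on $a$ points, we round it to the probability vector $\theta'$ proportional to $\lceil N^2\theta\rceil$. This takes at most $(N^2+1)^a$ values and satisfies, coordinatewise,

$$\theta'\ge(1-a/N^2)\,\theta.\tag{2.1}$$

### 2.3. Problem

Write $R_\bullet(\mathcal M,B)$ for the minimax excess risk of estimators of size at most $B$, and $R^{\rm mix}_\bullet(\mathcal M,k)$ for that of $k$-mixtures. The subscript indicates the class of laws:

- $\rm ex$: all exchangeable laws;
- $0$: i.i.d. laws under which $Y$ is a function of $s_m(X)$ for some $m\in\mathcal M$;
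- $\mu$: i.i.d. laws with a given covariate law $\mu$ and with conditional density $p_{m,\theta}$ for some $m\in\mathcal M$ and some $\theta$.

Clearly $R_0\le R_{\rm ex}$ and $R_0^{\rm mix}\le R_{\rm ex}^{\rm mix}$. An *$(L,D)$-family* is a family of at most $e^L$ models, each of dimension at most $D$.

## 3. The sampled double mixture

Let $\mathcal M$ be countable, with prior $\pi$. Choose $\beta,\epsilon\in(0,1)$ and an integer $0\le N_0<N$. For each model, let $a_s^y$ count the observations among $Z_1^{N_0}$ with context $s$ and letter $y$, and let $a_s=\sum_ya_s^y$. Define

$$\tilde p_m(y|x)=(1-\epsilon)\frac{a^y_{s_m(x)}+1}{a_{s_m(x)}+\alpha}+\frac\epsilon\alpha,\qquad \rho_t(m)\propto\pi(m)\prod_{i=N_0+1}^t\tilde p_m(Y_i|X_i)^\beta.$$

Draw $t$ uniformly from $\{N_0,\dots,N-1\}$. Then draw $m_1,\dots,m_k$ independently from $\rho_t$, and return $\hat p=k^{-1}\sum_i\tilde p_{m_i}$.

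**Theorem 1.** *If*

$$k\ge1+\frac2{1-\beta}\left(\frac\alpha\epsilon\right)^\beta,\tag{3.1}$$

*then for every exchangeable law this $k$-mixture satisfies*

$$\ell(\hat p)\le\inf_{m\in\mathcal M}\left\{\ell(m)+\frac{(\alpha-1)D_m}{N_0+1}+\frac1{\beta(N-N_0)}\log\frac1{\pi(m)}\right\}+\log\frac1{1-\epsilon}.$$

The two-stage construction comes from [7, 15], and drawing a model from progressive Gibbs weights is studied in [2]. The logarithm of a Monte Carlo average also appears in [5, 13]. What we add is that, under (3.1), tempering absorbs the whole Monte Carlo error.

Our main result is that, asymptotically and in the worst case, no other use of $k$ models or of the same storage does better.

**Theorem 2.** *Fix $\alpha\ge2$ and $D\ge2$. Let $L$ and the integer $k$ depend on $N$, with*

$$L/\log N\to\infty,\qquad k\to\infty,\qquad kL\le N,\tag{3.2}$$

*and put $\beta_N=\log k/\log(N/L)$. Then each of the four quantities*

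$$\sup_{\mathcal M}R_0(\mathcal M,kL),\quad\sup_{\mathcal M}R_{\rm ex}(\mathcal M,kL),\quad\sup_{\mathcal M}R^{\rm mix}_0(\mathcal M,k),\quad\sup_{\mathcal M}R^{\rm mix}_{\rm ex}(\mathcal M,k)$$

*equals*

$$(1+o(1))\,\frac{L}{\beta_NN}.$$

*The suprema are over all spaces $\mathcal X$ and all $(L,D)$-families.*

**Remark 1.** Let $\log N\ll L\ll N$ and fix $C>1$. To guarantee excess risk $CL/N$ for all $(L,D)$-families, size $L(N/L)^{1/C+o(1)}$ is necessary and sufficient. So is a number $(N/L)^{1/C+o(1)}$ of mixed models.

**Remark 2.** If $\log N\ll L\le N^{o(1)}$ and $k=\lceil(\log N)^c\rceil$ with $c>0$ fixed, then $1/\beta_N\sim\log N/(c\log\log N)$. With a polylogarithmic number of models, the model term of (1.1) can therefore be improved by a factor of order $\sqrt{\log\log N}$, and by no more. The lower bound does not apply to the full mixture of [14], whose size is unrestricted.

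**Remark 3.** The lower bound uses only the entropy of the message. It therefore also holds for prefix codes whose mean length is at most $kL$ nats under every law in the class.

## 4. Known and unknown covariate law

Naming the true model takes $L$ nats, so one may wonder what the remaining storage is for. The law of $X$ does not enter the conditional likelihood and might seem irrelevant. Yet knowing it removes the obstruction.

**Theorem 3.** *(i) Let $\mu$ be any law on $\mathcal X$ and $\mathcal M$ any $(L,D)$-family, and put $L'=L+\alpha D\log(N^2+1)$. Then*

$$R_\mu(\mathcal M,L')\le(2+o(1))\frac{L'}N,$$

*where the $o(1)$ depends only on $N$ and $\alpha$.*

*(ii) Under (3.2), there are laws $\mu$ and $(L,2)$-families for which*

$$R_\mu^{\rm mix}(\mathcal M,k)\ge\left(\frac1e-o(1)\right)\frac L{\beta_NN}.$$

In part (i) the message is a single draw from a posterior distribution. The decoder does not predict with the model it receives. It predicts with the conditional law of a new observation given that this model was drawn, and computing that law requires $\mu$.

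The two constraints of Definition 1 therefore behave differently. Mixing few models is costly even when $\mu$ is known. A short description, for well-specified i.i.d. samples, loses the rate $L/N$ only when $\mu$ is unknown.

The reason is that a good predictor must be cautious at covariates that it has not seen, and confident at those that it sees often. In the proof of Theorem 2, a short message cannot tell the two kinds apart.

## 5. Application to context trees

The family used for Theorem 2 is built from an error-correcting code. The same obstruction occurs for the models of [14, Section 5].

Let $\mathcal X=\mathcal Y^\tau$. A tree is a nonempty suffix-closed set of strings of length at most $\tau$, and the context of $x$ is its longest suffix in the tree. Let $\mathcal T_d$ be the family of trees with at most $d$ nodes. The prior of [14, Section 5.1] satisfies $\log(1/\pi(m))\le(1+\log\alpha)D_m$, so $\mathcal T_d$ is a $((1+\log\alpha)d,\,d)$-family.

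**Theorem 4.** *Fix $\alpha$. Suppose that $k\to\infty$, $d/\log k\to\infty$, $kd\le N$ and $\tau\ge2\log_2N$. Put $\beta_N=\log k/\log(N/d)$. Then*

$$R_0(\mathcal T_d,kd)\ge\left(\frac{\log\alpha}e-o(1)\right)\frac d{\beta_NN},\qquad R_{\rm ex}(\mathcal T_d,kd)\ge(\log\alpha-o(1))\frac d{\beta_NN}.$$

*If also $\log k/\log\log N\to\infty$, then*

$$R_{\rm ex}(\mathcal T_d,kd)\le(1+o(1))\frac dN\left(\sqrt{\alpha-1}+\sqrt{\frac{1+\log\alpha}{\beta_N}}\right)^2.$$

In [14, Theorem 2], the model term is $(1+\log\alpha)/(\beta N)$ per node. For estimators of the corresponding size, the constant $1+\log\alpha$ cannot be lowered below $\log\alpha$. This holds for every way of storing the predictor, whether or not it is a tree.

## 6. Proofs

### 6.1. Sampling and temperature

**Lemma 1.** *Let $0<\beta<1$. Let $U_1,\dots,U_k$ be i.i.d. with values in $[a,\Lambda a]$, where $a>0$ and $\Lambda\ge1$. If $k\ge1+2\Lambda^\beta/(1-\beta)$, then*

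$$\mathbf E\log\left(\frac1k\sum_{i=1}^kU_i\right)\ge\frac1\beta\log\mathbf EU_1^\beta.$$

*Proof.* By homogeneity take $a=1$. Put $V_i=U_i^\beta\in[1,\Lambda^\beta]$, $S=\sum_{i\le k}V_i$, $\bar V=S/k$ and $A=\mathbf E[(V_1-V_2)^2/S]$.

We have $k^{-1}\sum_iU_i=\bar V\sum_i(V_i/S)V_i^{1/\beta-1}$. Jensen's inequality with weights $V_i/S$ gives

$$\beta\log\left(\frac1k\sum_iU_i\right)\ge\log\bar V+\frac{1-\beta}S\sum_iV_i\log\frac{V_i}{\bar V}.$$

The second derivative of $v\log v$ is at least $\Lambda^{-\beta}$ on $[1,\Lambda^\beta]$. Hence

$$\sum_iV_i\log\frac{V_i}{\bar V}\ge\frac1{2\Lambda^\beta}\sum_i(V_i-\bar V)^2=\frac1{4k\Lambda^\beta}\sum_{i,j}(V_i-V_j)^2.$$

Taking expectations,

$$\beta\,\mathbf E\log\left(\frac1k\sum_iU_i\right)\ge\mathbf E\log\bar V+\frac{(1-\beta)(k-1)}{4\Lambda^\beta}A\ge\mathbf E\log\bar V+\frac A2.\tag{6.1}$$

Now take a further independent copy $V_{k+1}$, and put $T=V_3+\dots+V_{k+1}$. The sum $T+V_1$ has the law of $S$ and is independent of $V_2$. Also $\mathbf E[V_1/(T+V_1)]=1/k$. Using $\log x\le x-1$ and then exchanging $V_1$ with $V_2$, we get

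$$\log\mathbf EV_1-\mathbf E\log\bar V\le k\,\mathbf E\frac{V_2-V_1}{T+V_1}=\frac k2\,\mathbf E\frac{(V_1-V_2)^2}{(T+V_1)(T+V_2)}.$$

Since every $V_i\ge1$,

$$(T+V_1)(T+V_2)\ge(T+1)(T+V_1+V_2-1)\ge kS.$$

Thus $\log\mathbf EV_1\le\mathbf E\log\bar V+A/2$, and (6.1) concludes the proof. □

### 6.2. Upper bounds for the risk

*Proof of Theorem 1.* Given the data and $t$, apply Lemma 1 to $U_i=\tilde p_{m_i}(Y_N|X_N)\in[\epsilon/\alpha,1]$. By exchangeability, $(Z_1^t,Z_N)$ has the law of $Z_1^{t+1}$. Therefore, for every $m$,

$$\begin{aligned}\ell(\hat p)&\le-\frac1{\beta(N-N_0)}\sum_{t=N_0}^{N-1}\mathbf E\log\sum_{m'}\rho_t(m')\tilde p_{m'}(Y_{t+1}|X_{t+1})^\beta\\&=-\frac1{\beta(N-N_0)}\mathbf E\log\sum_{m'}\pi(m')\prod_{i=N_0+1}^N\tilde p_{m'}(Y_i|X_i)^\beta\\&\le\ell(\tilde p_m)+\frac1{\beta(N-N_0)}\log\frac1{\pi(m)}.\end{aligned}$$

It remains to recall the leave-one-out bound for the Laplace estimator [7]. Let $\bar a_s^y$ and $\bar a_s$ be the counts in $Z_1^{N_0+1}$. Averaging over the omitted observation gives

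$$\ell(\tilde p_m)\le\log\frac1{1-\epsilon}+\frac1{N_0+1}\mathbf E\sum_{s,y}\bar a_s^y\log\frac{\bar a_s+\alpha-1}{\bar a_s^y}.$$

The sum is at most $\sum_{s,y}\bar a_s^y\log(\bar a_s/\bar a_s^y)+(\alpha-1)D_m$. The first of these terms is the minimum over $\theta$ of the total loss of $p_{m,\theta}$ on $Z_1^{N_0+1}$. Its expectation is thus at most $(N_0+1)\ell(m)$. □

**Lemma 2.** *Fix $\alpha$, and let $k\to\infty$ and $u\ge k$. For every $(L,D)$-family there is a $k$-mixture of size at most $k(L+\alpha D\log N)$ whose excess risk under every exchangeable law is at most*

$$\frac1N\left(\sqrt{(\alpha-1)D}+\sqrt{(1+o(1))L\frac{\log u}{\log k}}\right)^2+\frac{o(1)}u.$$

*The $o(1)$ terms are uniform in $u,N,L,D$.*

*Proof.* Use Theorem 1 with the uniform prior and

$$\epsilon=\frac1{u\log u},\qquad\delta=\frac1{\sqrt{\log k}},\qquad\beta=\frac{(1-\delta)\log k}{\log(\alpha/\epsilon)}.$$

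Then $1-\beta\ge\delta$ and $(\alpha/\epsilon)^\beta=k^{1-\delta}$, so (3.1) holds for large $k$. Moreover $1/\beta=(1+o(1))\log u/\log k$.

Put $A=(\alpha-1)D$ and $C=L/\beta$, and take $N_0=\min\{N-1,\lfloor N\sqrt A/(\sqrt A+\sqrt C)\rfloor\}$. Then $A/(N_0+1)+C/(N-N_0)\le(\sqrt A+\sqrt C)^2/N$. Each component is described by its model and at most $\alpha D$ counts in $\{0,\dots,N-1\}$, which gives the size. □

For the upper bounds of Theorem 2, apply Lemma 2 with $\lfloor k/2\rfloor$ components and $u=N/L$. By (3.2), the size is eventually at most $kL$. Since $D$ is fixed, $L\to\infty$ and $\beta_N\le1$, the excess risk is at most $(1+o(1))L/(\beta_NN)$.

For the upper bound of Theorem 4, apply it with $u=N/d$ and $k'=\lfloor k/(1+\log\alpha+\alpha\log N)\rfloor$ components. The size is at most $kd$, and the additional assumption gives $\log k'\sim\log k$.

### 6.3. Hiding the rare covariates

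For $0<w\le1/2$, put $f(v)=\min\{\log(1/v),\log(1/w)\}$ on $[0,1]$. We shall use

$$0\le f\le\log\frac1w,\qquad wf(v)+\frac v2\ge w\log\frac1w.\tag{6.2}$$

The last inequality is clear for $v\le w$. For $v>w$ it follows from $\log(v/w)\le v/(ew)$.

Suppose that $\mathcal X$ contains the set $[n]\times[q]\times\{0,1\}$, whose first coordinate we call the block. For $c\in[q]^n$ and $\omega\in\{0,1\}^{[n]\times[q]}$, define a law $P_{c,\omega}$ as follows. Draw $(j,i)$ uniformly from $[n]\times[q]$, toss an independent coin, and set

$$(X,Y)=\begin{cases}\big((j,c_j,1-\omega_{j,c_j}),\,1\big)&\text{with probability }w,\\\big((j,i,\omega_{j,i}),\,0\big)&\text{with probability }1-w.\end{cases}$$

Each block has one covariate labelled 1, which we call positive. It differs from a covariate labelled 0 only in its last bit.

Let $\omega$ be uniform, and let $c$ be independent of $\omega$ with any prior law. Given $(c,\omega)$, the observations are i.i.d. from $P_{c,\omega}$. Say that $j$ is *free* for a set $J\subset[n]$ if, under the prior, $c_j$ is uniform and independent of $c_J=(c_{j'})_{j'\in J}$.

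Now let $J$ be the random set of blocks in which $Z_1^{N-1}$ has a positive observation. Let $\gamma$ be the probability that an independent uniform block is free for $J$.

**Lemma 3.** *For every estimator of size at most $B$, the average $\bar\ell$ of $\ell(\hat p)$ over $(c,\omega)$ satisfies*

$$\bar\ell\ge\left(\gamma-\sqrt{\frac{2B}{nq}}\right)w\log\frac1w.$$

*Proof.* Let $\Xi$ collect the uniform pairs and coins used to generate $Z_1^{N-1}$. It is independent of $(c,\omega,\xi)$ and determines $J$. The predictor is a function of $(\Xi,\omega,\xi,c_J)$. Conditionally on these variables, $c_j$ is uniform whenever $j$ is free.

Take $(j,i)$ uniform and independent of everything else, and put

$$U=\hat p(1\,|\,j,i,1-\omega_{j,i}),\qquad V=\hat p(1\,|\,j,i,\omega_{j,i}).$$

Losses are nonnegative and $-\log(1-V)\ge V$, so

$$\bar\ell\ge w\,\mathbf E[\mathbf 1_{\{j\text{ free}\}}f(U)]+\tfrac12\mathbf EV\ge w\,\mathbf Ef(U)+\tfrac12\mathbf EV-(1-\gamma)w\log\frac1w.\tag{6.3}$$

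We next compare $U$ with $V$. Let $\eta_{j,i}=2\,\mathbf P(\omega_{j,i}=1\,|\,W,\xi)-1$. Given $(W,\xi,j,i)$, both predictions at $(j,i,0)$ and $(j,i,1)$ are fixed, and $\omega_{j,i}$ only decides which of them is $U$. Hence

$$\mathbf Ef(V)-\mathbf Ef(U)\le\mathbf E|\eta_{j,i}|\,\log\frac1w.$$

By Pinsker's inequality and the independence of the bits of $\omega$,

$$\sum_{j,i}\mathbf E\eta_{j,i}^2\le2\sum_{j,i}I(\omega_{j,i};W,\xi)\le2I(\omega;W,\xi)=2I(\omega;W|\xi)\le2B.$$

For a uniform pair, this gives $\mathbf E|\eta_{j,i}|\le\sqrt{2B/(nq)}$. Substitute in (6.3) and apply (6.2) to $V$. □

### 6.4. Lower bounds in Theorem 2

To obtain the constant 1, almost every block must remain free until nearly $L/\log q$ positive observations have been seen. We use the limited independence of the values of a random polynomial [11].

Fix $\delta\in(0,1/2)$ and integers $d_0\ge\delta^{-3}$ and $n_0\ge d_0/\delta$. Let $q$ be a power of two with $k\log^2k\le q<2k\log^2k$, and identify $[q]$ with the field of $q$ elements. For large $N$ we have $q\ge n_0$. Put

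$$G=\left\lfloor\frac L{d_0\log q+n_0\log2}\right\rfloor,\qquad n=Gn_0,\qquad w=\frac{(1-\delta)Gd_0}N.$$

By (3.2), $Gd_0\sim L/\log k$, and eventually $w\le L/N\le1/2$.

Divide the blocks into $G$ groups of $n_0$. In each group independently, let the $c_j$ be the values of a uniform polynomial of degree less than $d_0$ at $n_0$ fixed distinct points. By interpolation, any $d_0$ of these values are independent and uniform.

For each possible $c$ and each $b\in\{0,1\}^n$, take the model whose two contexts are $\{(j,c_j,b_j):j\in[n]\}$ and its complement. There are $q^{Gd_0}2^n\le e^L$ such models. Under every $P_{c,\omega}$, the label is a function of the context in one of them, so the excess risk equals $\ell(\hat p)$.

A block $j$ is free if $j\notin J$ and its group contains fewer than $d_0$ positive observations. The first condition fails with probability at most $Nw/n\le\delta$. The number of positive observations in the group is binomial with mean at most $(1-\delta)d_0$. By Chebyshev's inequality, the second condition fails with probability at most $1/(\delta^2d_0)\le\delta$. Hence $\gamma\ge1-2\delta$.

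For $B=2kL$ we have $B/(nq)=O(1/\log k)$. Lemma 3 gives

$$R_0(\mathcal M,2kL)\ge(1-2\delta-o(1))(1-\delta)\frac L{N\log k}\log\frac NL.\tag{6.4}$$

The same bound holds for the smaller size $kL$.

Given a $k$-mixture over this family, round its weights and parameters as in (2.1). The loss increases by $O((k+\alpha)/N^2)=o(L/N)$. The resulting size is at most $k(L+(2\alpha+1)\log(N^2+1))$, which is eventually at most $2kL$. Thus (6.4) also bounds $R_0^{\rm mix}(\mathcal M,k)$ from below. Since $\delta$ is arbitrary, Theorem 2 follows. □

### 6.5. Proof of Theorem 3

Write $\mathcal K(p,p')=\int\sum_yp(y|x)\log\frac{p(y|x)}{p'(y|x)}\,\mu(dx)$.

**Lemma 4.** *Let $\mu$ and conditional densities $p_1,\dots,p_M$ be given. For every $C>2\log M/N$, there is an estimator of size at most $\log M$ such that, for each $m$, i.i.d. sampling from $\mu\otimes p_m$ gives $\mathbf E\,\mathcal K(p_m,\hat p)<C$.*

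*Proof.* First let $m$ have a prior $\nu$. The quantities $\kappa_t=I(Z_N;m|Z_1^t)$ are the Bayes risks without a size constraint (see [3, 17]). They satisfy

$$\sum_{t=0}^{N-1}\kappa_t=I(m;Z_1^N)\le\log M.$$

Fix $t<N$ and put $S=Z_1^t$. Draw $W$ from the posterior of $m$ given $S$. This is a conditionally independent copy of $m$, a device familiar from information inequalities [19]. Decode it as $\hat p=\sum_{m'}\mathbf P(m=m'|W)\,p_{m'}$. The Bayes risk of this rule is

$$I(Z_N;m|W)=I(Z_N;m,S|W)=I(Z_N;S|W)+\kappa_t.$$

Here we used that $Z_N$ is independent of $(S,W)$ given $m$, and that $W$ is independent of $(m,Z_N)$ given $S$.

The pair $(W,S)$ has the law of $(m,S)$, so $Z_1,\dots,Z_t$ are independent given $W$. Let $S_{-i}$ be $S$ without $Z_i$. Then

$$\begin{aligned}I(Z_N;Z_i|Z_1^{i-1},W)&\le I(Z_N,Z_{i+1}^t;Z_i|Z_1^{i-1},W)=I(Z_N;Z_i|S_{-i},W)\\&\le I(Z_N;Z_i,W|S_{-i})=I(Z_N;Z_i|S_{-i})=\kappa_{t-1}-\kappa_t.\end{aligned}$$

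The last equality follows by expanding $I(Z_N;m,Z_i|S_{-i})$ in both orders. Summing over $i$, the Bayes risk is at most $\kappa_t+t(\kappa_{t-1}-\kappa_t)$, where the second term is absent for $t=0$.

Let the seed choose $t$ uniformly in $\{0,\dots,N-1\}$. Summation by parts bounds the resulting Bayes risk by $2N^{-1}\sum_t\kappa_t\le2\log M/N$.

It remains to remove the prior. The finite risk vectors of estimators of size at most $\log M$ form a nonempty subset of $[0,\infty)^M$. This set is convex, because the seed can choose between two estimators. Suppose it contains no vector with all coordinates below $C$. Separation then gives a prior $\nu$ under which each of its vectors has mean at least $C$.

Apply the preceding construction to the mixture of $\nu$ and the uniform prior, with weights $1-\delta$ and $\delta$. This prior has full support, so the resulting risk vector is finite. It follows that $(1-\delta)C\le2\log M/N$, which is false for small $\delta$. □

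*Proof of (i).* Apply Lemma 4 to all the densities $p_{m,\theta'}$ with rounded parameters. There are at most $e^{L'}$ of them. Let $p$ be the true density, $p'$ its rounding, and $\delta=\alpha/N^2$.

By (2.1), $p'=(1-\delta)p+\delta p''$ for some conditional density $p''$. Mixing two laws in these proportions adds at most $h(\delta)$ to their mean entropy, so

$$(1-\delta)\,\mathcal K(p,\hat p)\le\mathcal K(p',\hat p)+h(\delta).$$

The law of $Z_1^{N-1}$ under $p$ is at most $(1-\delta)^{-(N-1)}$ times its law under $p'$. Therefore

$$R_\mu(\mathcal M,L')\le(1-\delta)^{-N}\left(\frac{2L'}N+h(\delta)\right)=(2+o(1))\frac{L'}N.\qquad\square$$

*Proof of (ii).* Take $q=\lceil k\sqrt{\log k}\rceil$, $n=\lfloor L/\log q\rfloor$ and $w=n/N$. Then $n\sim L/\log k$, and eventually $nq\le N/2$ and $w\le L/N$.

Let $\mathcal X=([n]\times[q])\cup\{*\}$. The law $\mu$ gives mass $1/N$ to each pair, and the remaining mass, at least $1/2$, to $*$. For $c\in[q]^n$, take the model whose contexts are $\{(j,c_j):j\in[n]\}$ and its complement. Draw $c$ uniformly, and let $Y$ be 1 on the first context and 0 on the second.

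Consider a $k$-mixture and put $V=\hat p(1|*)$. Its components use a set $A_j$ of at most $k$ values in block $j$, and $\hat p(1|j,i)=V$ for $i\notin A_j$. Let $A_j'$ be the set obtained when all training labels in block $j$ are replaced by 0. This set is independent of $c_j$. It equals $A_j$ if $(j,c_j)$ is absent from the training sample, which has probability $(1-1/N)^{N-1}\ge1/e$.

Consequently $\mathbf P(c_j\notin A_j)\ge1/e-k/q$. By (6.2), the average loss is at least

$$\frac1N\sum_j\mathbf E[\mathbf 1_{\{c_j\notin A_j\}}f(V)]+\frac12\mathbf EV\ge\left(\frac1e-\frac kq\right)w\log\frac1w\ge\left(\frac1e-o(1)\right)\frac L{\beta_NN}.\qquad\square$$

### 6.6. Lower bounds in Theorem 4

Let $r$ be the least integer with $\alpha^r\ge k\log^2k$, so that $r\sim\log k/\log\alpha$. Put $q=\alpha^r$ and identify $[q]$ with $\mathcal Y^r$.

For $n\le d$, take a binary tree with $n$ leaves $v_1,\dots,v_n$, with $2n-1$ nodes and with depth $\lceil\log_2n\rceil$. Identify $(j,i,b)$ with the concatenation $b\,i\,v_j$, padded on the left with zeros. This is possible because $\lceil\log_2n\rceil+r+1\le2\log_2N$ for large $N$.

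Adding a path of $r+1$ nodes to this tree isolates one positive covariate in its own context. Hence any $K$ positive covariates are isolated by a tree with at most $2n+K(r+1)$ nodes.

We apply Lemma 3 with $c$ uniform on $[q]^n$ and $B=kd$. In both cases below $n\ge(1-o(1))d/r$, so $B/(nq)\to0$.

*Noise-free i.i.d. laws.* Take $n=\lfloor d/(r+3)\rfloor$ and $w=n/N$. A tree of $\mathcal T_d$ isolates all the positive covariates and has loss zero. Also $\gamma=(1-1/N)^{N-1}\ge1/e$. Lemma 3 gives

$$R_0(\mathcal T_d,kd)\ge\left(\frac1e-o(1)\right)\frac d{rN}\log\frac Nd,$$

which is the first claim.

*Exchangeable laws.* Fix $\delta\in(0,1)$ and take

$$K_0=\left\lfloor\frac d{r+1+2\sqrt r}\right\rfloor,\qquad n=\lfloor K_0\sqrt r\rfloor,\qquad w=\frac{(1-\delta)K_0}N.$$

Then $K_0\sim d/r\to\infty$ and $\gamma\ge1-Nw/n\to1$. Hence $\bar\ell\ge(1-o(1))w\log(1/w)$.

Condition on $(c,\omega)$ and on the multiset $\{Z_1,\dots,Z_N\}$. The conditional law of $Z_1^N$ is exchangeable. Let $K$ be the number of positive observations in the multiset. If $K\le K_0$, a tree of $\mathcal T_d$ has loss zero under this law. Otherwise, the tree reduced to its root has loss $h(K/N)\le(K/N)\log(e/w)$.

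Let $\mathcal E$ be the largest excess risk of the estimator over exchangeable laws. Averaging over the conditioning gives

$$\bar\ell\le\mathcal E+\frac{\log(e/w)}N\,\mathbf E[K\mathbf 1_{\{K>K_0\}}].$$

The variable $K$ is binomial with mean $(1-\delta)K_0$. By the Chebyshev and Cauchy–Schwarz inequalities, the last expectation is $o(K_0)$. Thus

$$\mathcal E\ge(1-\delta-o(1))\frac d{rN}\log\frac Nd.$$

Since $\delta$ is arbitrary, the second claim follows. □

## 7. Conclusion

In the regime (3.2), the model term $L/(\beta N)$ of Vert's bound is the exact worst-case remainder of estimators of size $L(N/L)^\beta$. A Monte Carlo sample from tempered progressive weights attains it, and no other encoding improves it asymptotically. For well-specified i.i.d. samples with a known covariate law, one suitably decoded posterior draw restores the rate $L/N$.

Some questions remain open. Theorem 4 does not give the exact constant for context trees. We also do not know whether the constant 2 in Theorem 3(i) is optimal, or whether that result extends to misspecified families.
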